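# Sharp Indistinguishability Bounds for Compressed Sensing Based Encryption With Sparse Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the sparse one-time sensing (S-OTS) cryptosystem of Cho and Yu is indistinguishable. The system encrypts with a secret $M\times N$ matrix that has $q$ nonzero entries per row. Its original analysis rests on a Gaussian approximation and predicts that plaintexts of equal energy cannot be told apart. We replace that analysis with non-asymptotic upper and lower bounds. Under a noise condition, and for equal-energy plaintexts with peak-to-average power ratio at most $A$, the worst-case total variation distance between ciphertexts is of order $\min\{1,\lambda^2AM/\sqrt{Nq}\}$, where $\lambda$ is the signal's share of the ciphertext power. We also compute the limiting distance with its exact constant. In particular, the prediction fails at every fixed compression ratio, even as $q\to\infty$. Renewing the secret permutation within each encryption reduces the distance to order $\min\{1,\lambda^2A\sqrt M/q\}$ and retains a recovery guarantee. No arrangement of $q$ independent signs per row achieves a smaller order.

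## I. Introduction

Compressed sensing (CS) [1], [2] acquires a signal $\mathbf x\in\mathbb R^N$ through $M\le N$ linear measurements $\mathbf y=\mathbf\Phi\mathbf x+\mathbf n$. If $\mathbf x$ is $K$-sparse in an orthonormal basis $\mathbf\Psi$ and $\mathbf\Phi\mathbf\Psi^T$ has the restricted isometry property (RIP), anyone who knows $\mathbf\Phi$ can recover $\mathbf x$ stably. A secret $\mathbf\Phi$ therefore turns the measurement process into a symmetric-key cipher. In *one-time sensing (OTS)*, every plaintext is encrypted with a fresh matrix.

Rachlin and Baron [3] showed that such ciphers do not have perfect secrecy in general. Bianchi *et al.* [4] proved that Gaussian OTS matrices reveal only the plaintext energy. For Bernoulli matrices, Cambareri *et al.* [5] obtained an asymptotic counterpart, with an $O(1/N)$ rate for a single measurement of a typical plaintext. Testa *et al.* [6] treated matrices of finite precision, and Yu [7] studied sensitivity to energy variation.

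To reduce the cost of encryption, Cho and Yu [8] introduced the *sparse OTS (S-OTS)* cryptosystem. Their indistinguishability theorem [8, Theorem 2] gives approximate bounds on the total variation (TV) distance between ciphertext distributions. The bounds are obtained by substituting the row weight $q$ for $N$ in [7], and they vanish for plaintexts of equal energy. To our knowledge, they remain the best available analysis of this system. The substitution, however, treats the measurements as independent, whereas many rows of an S-OTS matrix share one random support.

In this paper, we analyze the exact joint distribution of the ciphertext. Our results are as follows.

- Theorem 1 gives a rigorous bound on the distance to a Gaussian ciphertext. Theorem 2 gives a linear-time attack of matching order. For bounded peak power and a fixed noise level, $q\gg M^2/N$ is necessary and sufficient for asymptotic indistinguishability at equal energy.
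- If only the fourth-moment parameter $c_{\max}$ of [8] is constrained, we locate the transition at $q\asymp\lambda^2c_{\max}M/\log(N/q)$ (Corollary 3). The condition proposed in [8] was $q\ge c_{\max}/4$.
- Theorem 4 gives the exact limiting TV and Hellinger distances in the critical range.
- Theorem 5 shows that a layered variant needs only $q\gg\sqrt M$, which is optimal among sparse matrices with independent signs.

As a complement, Theorem 6 sharpens the keystream count used in [8] against chosen plaintext attacks (CPA).

Several tools are borrowed. The truncated second moment method is standard in testing [9]. Han and Niles-Weed [10] bound second moments for permutation mixtures in which each permuted entry is observed separately, whereas we observe sums over blocks. Hermite expansions of the $\chi^2$ distance appear in [11], and smoothed Bernoulli sums are studied in [12]. Our attack uses a complex product familiar from central limit theorems [13]. The layered matrix is a balanced form of the block construction of Kane and Nelson [14].

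Section II describes the two cryptosystems. Sections III and IV treat ciphertext only attacks (COA) and CPA, respectively. Section V gives numerical examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Notations

The symbol $C$ denotes a positive absolute constant that may change between occurrences, while $C_0,C_1,\dots$ are fixed, sufficiently large absolute constants. We write $a\asymp b$ if $b/C\le a\le Cb$. Logarithms are natural. The standard Gaussian measure in any dimension is $\varphi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\varphi$ refer to $L^2(\varphi)$.

The noise is $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. For a plaintext $\mathbf x\ne\mathbf 0$, put
$$
c=\frac{N\|\mathbf x\|_4^4}{\|\mathbf x\|^4},\qquad A=\frac{N\|\mathbf x\|_\infty^2}{\|\mathbf x\|^2},\qquad \mathrm{PNR}=\frac{\|\mathbf x\|^2}{M\sigma^2},
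$$
$$
v=\frac{\|\mathbf x\|^2}{M}+\sigma^2,\qquad \lambda=\frac{\|\mathbf x\|^2}{Mv}=\frac{\mathrm{PNR}}{1+\mathrm{PNR}}.
$$
Then $1\le c\le A\le\sqrt{cN}$. We call $\mathbf x$ *flat* if all its entries are equal. A subscript $h\in\{1,2\}$ refers to the plaintext $\mathbf x_h$.

### B. Sparse One-Time Sensing Cryptosystems

As in [8], assume that $\eta=N/q$ and $m=M/\eta$ are integers, and model the keystream as truly random. The S-OTS matrix is $\mathbf\Phi=m^{-1/2}\mathbf S\mathbf P$, where $\mathbf P$ is a uniform permutation matrix. The matrix $\mathbf S$ consists of $m$ layers of $\eta$ rows. Row $b$ of each layer has independent uniform signs in columns $(b-1)q+1,\dots,bq$ and zeros elsewhere.

Thus $\mathbf P$ splits the plaintext coordinates into uniformly random blocks $B_1,\dots,B_\eta$ of size $q$, and each block is measured $m$ times. Let
$$
w_j=\frac{\lambda Nx_j^2}{q\|\mathbf x\|^2},\qquad \nu=1-\lambda,\qquad V=\frac1\eta\sum_{j=1}^Nw_j^2=\frac{\lambda^2c}{q}.
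$$
The normalized ciphertext $\mathbf z=\mathbf y/\sqrt v$ has entries
$$
z_{b,i}=\sum_{j\in B_b}s_{b,i,j}\sqrt{w_j}+\sqrt\nu\,G_{b,i},\qquad b\le\eta,\ i\le m,
$$
with independent signs $s_{b,i,j}$ and standard Gaussians $G_{b,i}$. For a block $B$, define
$$
\delta(B)=\sum_{j\in B}w_j-\lambda,\qquad \kappa(B)=\sum_{j\in B}w_j^2 .
$$
Given $B$, a measurement has variance $1+\delta$ and fourth cumulant $-2\kappa$. For uniform $B$,
$$
\mathbb E\delta=0,\qquad \mathbb E\kappa=V,\qquad D\triangleq\mathbb E\delta^2=\frac{\lambda^2(c-1)}{q}\cdot\frac{N-q}{N-1}\le V. \tag{1}
$$

We define the *layered S-OTS (LS-OTS)* cryptosystem by giving each layer its own independent permutation $\mathbf P_1,\dots,\mathbf P_m$. It has the same row and column weights as S-OTS, and it uses $O(qM\log N)$ keystream bits on average. Both systems belong to the following family.

**Definition 1.** In a *sparse sign design with group size $m_0$*, the rows are divided into fixed groups of size $m_0$. The rows of a group share a support of size $q$, and the supports have an arbitrary joint distribution. The nonzero entries are $\pm\sqrt{N/(Mq)}$, with independent uniform signs that are independent of the supports.

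S-OTS has $m_0=m$, and LS-OTS has $m_0=1$. Every design can also be regarded as a design with $m_0=1$.

### C. Recovery Guarantee for CS Decryption

For a unitary matrix $\mathbf U$ of order $N'$, let $\mu_{\mathbf U}=\sqrt{N'}\max|u_{i,j}|$. Consider an $M\times N'$ block diagonal matrix whose equally sized blocks have independent signs, scaled to unit column norm. By [15, Theorem 1], it has restricted isometry constant at most $\delta_K$ on vectors that are $K$-sparse in $\mathbf U$, provided that $K\ge C$ and
$$
M\ge C\delta_K^{-2}\mu_{\mathbf U}^2K\log^2K\log^2N'. \tag{2}
$$
The failure probability is $O((N')^{-\log N'\log^2K})$.

This applies directly to S-OTS, and it also covers LS-OTS. Indeed, LS-OTS applies a block diagonal sign matrix with $1\times q$ blocks to $m^{-1/2}(\mathbf P_1\mathbf x,\dots,\mathbf P_m\mathbf x)$. This vector is $K$-sparse in
$$
\mathbf U=\mathrm{diag}(\mathbf P_1\mathbf\Psi^T,\dots,\mathbf P_m\mathbf\Psi^T)(\mathbf F_m\otimes\mathbf I),
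$$
where $\mathbf F_m$ is the unitary Fourier matrix. Here $\mu_{\mathbf U}=\mu_{\mathbf\Psi}$ and $N'=mN\le N^2$. Conditioning on the permutations shows that (2) gives the same order for both systems.

## III. Security Analysis Against COA

### A. Security Measures

An adversary chooses $\mathbf x_1,\mathbf x_2$, receives the encryption of one of them chosen uniformly, and guesses which. If $p_h$ is the ciphertext distribution of $\mathbf x_h$, the optimal success probability is $p_d=\frac12+\frac12d_{\rm TV}(p_1,p_2)$.

The squared Hellinger distance $d_{\rm H}^2=\frac12\int(\sqrt{p_1}-\sqrt{p_2})^2$ is subadditive over products and satisfies
$$
d_{\rm H}^2\le d_{\rm TV}\le d_{\rm H}\sqrt{2-d_{\rm H}^2}. \tag{3}
$$
Order the plaintexts so that $\gamma_e=v_1/v_2\le1$. The bounds of [8, Theorem 2] come from (3) and the approximation
$$
d_{\rm H}^2\approx1-\left(\frac{4\gamma_e}{(1+\gamma_e)^2}\right)^{M/4}\left(1-\frac{c'}{8q}\Big(\frac{1-\gamma_e}{1+\gamma_e}\Big)^2\right)^M, \tag{4}
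$$
where $c'\le2c_{\max}$ and $c_{\max}$ is the largest value of $c$ among the plaintexts.

### B. Indistinguishability Analysis

We first compare the ciphertext distribution $p_{\mathbf x}$ with $g_{\mathbf x}=\mathcal N(\mathbf 0,v\mathbf I)$, which depends only on the plaintext energy.

**Theorem 1.** In the S-OTS cryptosystem with $\sigma>0$, let $\mathbf x\neq\mathbf 0$ satisfy
$$
q\ge C_0\,c\,\mathrm{PNR}\,\log(2+\mathrm{PNR}). \tag{5}
$$
Then
$$
d_{\rm H}(p_{\mathbf x},g_{\mathbf x})\le C\varepsilon e^{C\xi},\qquad\text{where}\quad \varepsilon=\frac{\lambda^2cM}{\sqrt{Nq}},\quad \xi=\frac{\lambda^2A^2M}{Nq}.
$$

*Proof:* See Appendix B.

**Corollary 1.** Let $\mathbf x_1,\mathbf x_2$ satisfy (5), and put $\mathcal E=C(\varepsilon_1e^{C\xi_1}+\varepsilon_2e^{C\xi_2})$. Then $|d_{\rm TV}(p_1,p_2)-d_{\rm TV}(g_1,g_2)|\le\mathcal E$, and
$$
1-\left(\frac{4\gamma_e}{(1+\gamma_e)^2}\right)^{M/4}-\mathcal E\le d_{\rm TV}(p_1,p_2)\le\sqrt{1-\left(\frac{4\gamma_e}{(1+\gamma_e)^2}\right)^{M/2}}+\mathcal E .
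$$

*Proof:* Use the triangle inequality, (3), and $\int\sqrt{g_1g_2}=(4\gamma_e/(1+\gamma_e)^2)^{M/4}$. $\square$

**Remark 1.** For large PNR, condition (5) is needed up to its constant. Let $\mathbf x$ have $N/c$ equal nonzero entries, so that every nonzero weight is $w=\lambda c/q$. The mean of $\cos(2\pi z_{1,1}/\sqrt w)$ is $e^{-2\pi^2q/(c\,\mathrm{PNR})}$ under $p_{\mathbf x}$ and $e^{-2\pi^2/w}$ under $g_{\mathbf x}$. Fix $M,\eta,c$, and let $\mathrm{PNR}\to\infty$ with $q=c\,\mathrm{PNR}\log(\mathrm{PNR})/(4\pi^2)$. The distance is then at least of order $\mathrm{PNR}^{-1/2}$, while $\varepsilon e^{C\xi}=O(\mathrm{PNR}^{-1})$. If $\sigma=0$, almost every equal-energy pair has disjoint finite sets of ciphertexts, so $d_{\rm TV}=1$.

The next theorem shows that $\varepsilon$ measures an actual leak. It holds at every noise level.

**Theorem 2.** Consider any sparse sign design with group size $m_0$. Let $a\ge3/2$, with $N/a$ an integer and $C_0a\le q\le N/4$. Let $\mathbf x_1$ be flat. There is a plaintext $\mathbf x_2$ of the same energy, with $N/a$ equal nonzero entries, such that
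$$
d_{\rm TV}(p_1,p_2)\ge\frac1C\min\left\{1,\frac{\lambda^2a\sqrt{Mm_0}}{q}\right\}.
$$
A test using $O(M)$ operations attains this bound. For S-OTS and LS-OTS, the positions of the nonzero entries are arbitrary.

*Proof:* See Appendix C.

For the worst case, let $\mathcal X$ be the set of plaintexts with $A\le A_{\max}$ and $\gamma E\le\|\mathbf x\|^2\le E$, where $A_{\max}\ge2$ and $0<\gamma\le1$. Let $\mathrm{PNR}_{\max}$ and $\lambda_{\max}$ correspond to energy $E$. Put
$$
\bar\gamma_e=\frac{1+\gamma\,\mathrm{PNR}_{\max}}{1+\mathrm{PNR}_{\max}},\qquad d^*=\sup_{\mathbf x_1,\mathbf x_2\in\mathcal X}d_{\rm TV}(p_1,p_2).
$$

**Corollary 2.** Suppose that
$$
C_1A_{\max}(1+\mathrm{PNR}_{\max})\log(2+\mathrm{PNR}_{\max})\le q\le N/4. \tag{6}
$$
Then the S-OTS cryptosystem has
$$
d^*\asymp\min\left\{1,\ \sqrt M(1-\bar\gamma_e)+\frac{\lambda_{\max}^2A_{\max}M}{\sqrt{Nq}}\right\}. \tag{7}
$$

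*Proof:* Let $\bar\varepsilon$ be the last term in (7). Take $a=N/\lceil N/A_{\max}\rceil$, which lies in $[\frac45A_{\max},A_{\max}]$. Since $\sqrt{Mm}/q=M/\sqrt{Nq}$, Theorem 2 gives $d^*\ge\min\{1,\bar\varepsilon\}/C$. We may therefore assume $\bar\varepsilon\le1$.

As $c\le A\le A_{\max}\le\sqrt{Nq}$, every plaintext in $\mathcal X$ has $\varepsilon,\xi\le\bar\varepsilon$. For Gaussians, $d_{\rm TV}(g_1,g_2)\asymp\min\{1,\sqrt M(1-\gamma_e)\}$ by [16, Theorem 1.1]. Corollary 1 now gives the upper bound in (7), as well as
$$
d^*\ge\min\{1,\sqrt M(1-\bar\gamma_e)\}/C-C\bar\varepsilon .
$$
Combining this with $\bar\varepsilon\le Cd^*$ gives the lower bound. $\square$

**Remark 2.** Sparsity of the plaintexts does not remove the leak. Let $N$ and $K\ge2$ be powers of two, and let $\mathbf\Psi$ be the Walsh–Hadamard basis. Every $K$-sparse plaintext has $A\le K$. The flat vector and the indicator of the first $N/K$ coordinates are both $K$-sparse. Hence (7) holds for the $K$-sparse plaintexts with $A_{\max}=K$.

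Two further attacks succeed with probability close to one. The first estimates $c$ from a single ciphertext, and the second detects one large entry.

**Theorem 3.** Consider S-OTS with $q\le N/4$ and plaintexts of equal energy.

(a) Let $m\ge2$, and let $D_h$ be given by (1). Put $d_h=(\mathbb E\delta^4)^{1/4}$ for $\mathbf x_h$, and
$$
\Sigma_h=\sqrt{\frac2\eta}\left(d_h^2+\frac{2(1+d_h)^2}{m-1}\right).
$$
Then
$$
p_d\ge\frac{(D_1-D_2)^2}{(D_1-D_2)^2+(\Sigma_1+\Sigma_2)^2}. \tag{8}
$$
In particular, if $A_1,A_2$ are bounded and $c_1\ne c_2$, then $1-p_d=O\big(Nq/(\lambda^4(c_1-c_2)^2M^2)\big)$.

(b) Let $2\le c_{\max}\le N$ and $\Xi=\lambda^2c_{\max}M/q$. Some pair with $c_1,c_2\le c_{\max}$ has
$$
d_{\rm TV}(p_1,p_2)\ge1-2(\eta+1)e^{-\min\{\Xi,m\}/C}.
$$

*Proof:* See Appendix D.

**Remark 3.** Fix $M/N$, $\lambda$, and $c_1\ne c_2$, with bounded peaks. Part (a) gives $1-p_d=O(q/N)$. Thus the indistinguishability asserted in [8, Remark 2] fails in the sparse regime $q=o(N)$, even asymptotically with $q\to\infty$.

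**Corollary 3.** In the setting of Theorem 3(b), suppose that (5) holds with $c=c_{\max}$. The largest TV distance between equal-energy plaintexts with $c\le c_{\max}$ is

- at most $C\eta^{-1/4}$ if $\Xi\le(\log\eta)/C$, and
- at least $1-4/\eta$ if $\min\{\Xi,m\}\ge C\log\eta$.

*Proof:* We have $\varepsilon\le\Xi/\sqrt\eta$, and $A^2\le cN$ gives $\xi\le\Xi$. Apply Corollary 1 and Theorem 3(b). $\square$

In the critical range, the distance can be computed exactly.

**Theorem 4.** In S-OTS, let $m,\eta\to\infty$ while $A_h$, $\mathrm{PNR}_h$, $M^2/(Nq)$, and $\sqrt M(1-\gamma_e)$ remain bounded. Put
$$
\Delta^2=\frac M2\log^2\gamma_e+\frac{\lambda_2^4(c_1-c_2)^2M^2}{8Nq}.
$$
Then $d_{\rm TV}(p_1,p_2)=\operatorname{erf}(\Delta/\sqrt8)+o(1)$, and
$$
d_{\rm H}^2(p_1,p_2)=1-\left(\frac{4\gamma_e}{(1+\gamma_e)^2}\right)^{M/4}\exp\left(-\frac{\lambda_2^4(c_1-c_2)^2M^2}{64Nq}\right)+o(1). \tag{9}
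$$

*Proof:* See Appendix E.

In this range, the last factor of (4) tends to one. Equation (9) identifies the factor that must replace it.

### C. Optimality of the Layered Cryptosystem

Sharing one permutation among all layers costs a factor $\sqrt m$ in the leak. LS-OTS removes this factor.

**Theorem 5.** Under (5), the LS-OTS cryptosystem satisfies
$$
d_{\rm H}(p_{\mathbf x},g_{\mathbf x})\le C\frac{\lambda^2c\sqrt M}{q}\,e^{C\lambda^2A^2/q^2}.
$$
Under (6), it has
$$
d^*\asymp\min\left\{1,\ \sqrt M(1-\bar\gamma_e)+\frac{\lambda_{\max}^2A_{\max}\sqrt M}{q}\right\}. \tag{10}
$$
Every sparse sign design with the same parameters has $d^*$ at least $1/C$ times the right side of (10).

*Proof:* The layers are independent. Each is an S-OTS encryption of $\mathbf x/\sqrt m$ with $\eta$ rows and the same $c$, $A$, and PNR. Theorem 1 applies to a layer with $\varepsilon=\lambda^2c\sqrt\eta/q$ and $\xi=\lambda^2A^2/q^2$. Subadditivity of $d_{\rm H}^2$ proves the first claim.

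Under (6) we have $A\le q$, so (10) follows as in Corollary 2, using Theorem 2 with $m_0=1$. That theorem applies to every design. The energy term of the lower bound can be obtained from two flat plaintexts, whose ciphertext distributions are the same in every design. $\square$

**Remark 4.** Fix $M/N$, $A_{\max}$, and $\mathrm{PNR}_{\max}$, and let $\gamma=1$. For S-OTS, $d^*$ is bounded away from zero throughout (6). For LS-OTS, $d^*\le\epsilon$ is achieved with $q=O(\sqrt N/\epsilon)$ for large $N$. This takes $O(N^{3/2}\log N/\epsilon)$ keystream bits, compared with order $N^2$ for a dense Bernoulli matrix. On the other hand, (10) shows that no sparse sign design makes $d^*$ superpolynomially small in this setting.

## IV. Security Analysis Against CPA

The first stage of the CPA in [8] seeks $k$ keystream bits from the first $\tau=\lceil k/q\rceil\le M$ rows of $\mathbf S$. The adversary knows the number $q_i^+$ of positive entries in row $i$, which leaves $\mathcal S_{\rm CPA}=\prod_{i\le\tau}\binom q{q_i^+}$ candidates. Theorem 4 and Corollary 3 of [8] bound the probability that this number is within a computing budget $2^L$, assuming $k\ge Le\log2$. A direct count avoids that assumption.

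**Theorem 6.** In S-OTS, for every $L>0$,
$$
\Pr[\mathcal S_{\rm CPA}\le2^L]\le(q+1)^\tau2^{L-q\tau}.
$$
If $\tau\le\eta$, the first $\tau$ rows of $\mathbf S$ are uniform over the candidates even given all of $\mathbf\Phi$. Hence no choice of plaintext reduces the count.

*Proof:* There are $(q+1)^\tau$ values of $(q_i^+)_{i\le\tau}$. Each has probability $2^{-q\tau}$ times its number of candidates, which proves the bound.

Let $\mathbf Q$ permute the columns within each of the $\eta$ column blocks of $\mathbf S$. The pair $(\mathbf S\mathbf Q,\mathbf Q^T\mathbf P)$ has the same distribution and the same product as $(\mathbf S,\mathbf P)$. The law of $\mathbf S$ given $\mathbf\Phi$ is therefore invariant under all such $\mathbf Q$. The matrix $\mathbf\Phi$ determines the $q_i^+$, and for $\tau\le\eta$ these permutations act transitively on the candidates. $\square$

## V. Numerical Results

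The following values are evaluations of proved bounds, not simulations.

Take the dimensions of the image experiments in [8], namely $N=65536$, $M=32768$, and $q=512$, so that $\eta=128$ and $m=256$. Let $\mathrm{PNR}=100$, and use the equal-energy pair of Remark 2 with $K=8$. Then $D_1=d_1=0$ and $D_2>0.01329$. Comparison with a binomial variable, by Lemma 1(a) below, gives $d_2\le0.154$. Hence $\Sigma_1+\Sigma_2<0.00526$, and (8) yields $p_d>0.86$. For this pair, [8, Corollary 1] predicts $p_d\le1/2$.

For CPA, take $k=256$ and $L=128$. In [8], $q\ge137$ is used to guarantee $\mathcal S_{\rm CPA}>2^L$ with probability $1-10^{-5}$. Theorem 6 gives probability above $1-10^{-7}$ already at $q=8$. At $q=128$, it bounds the failure probability by $2^{-113}$, where [8] reports $10^{-6}$.

## VI. Conclusion

In this paper, we found the order of the worst-case distinguishing advantage against S-OTS and its exact limit in the critical range. Besides the energy, the ciphertext leaks the fourth moment of the plaintext, mainly through rows that share a support. Independent permutations reduce the required row weight from order $M^2/N$ to order $\sqrt M$, which is the best possible with independent signs. The results assume an ideal keystream, and the absolute constants in the non-asymptotic bounds have not been optimized.

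## Appendix

### A. Two Lemmas

**Lemma 1.** Let $B$ be a uniform $q$-subset of $\{1,\dots,N\}$. Let $X=\sum_{j\in B}u_j$, where $0\le u_j\le U$ and $\eta^{-1}\sum_ju_j^2\le W$.

(a) The mean of a convex function of $X$ is at most its mean under sampling with replacement. For real $a$,
$$
\log\mathbb Ee^{a(X-\mathbb EX)}\le\tfrac12a^2We^{|a|U}.
$$

(b) $\Pr[|X-\mathbb EX|>2U]\le2eW^2/U^4$.

(c) Let $f_b\ge0$ be functions of the weights in $B_b$, all nondecreasing or all nonincreasing. Then $\mathbb E\prod_bf_b\le\prod_b\mathbb Ef_b$. In particular, distinct $f_b$ have nonpositive covariance.

*Proof:* The comparison in (a) is [17, Theorem 4]. With $\omega=W/U^2$, it bounds the log moment generating function by $\omega(e^{|a|U}-1-|a|U)$, which implies (a). Chernoff's bound with $|a|U=\log(1+1/\omega)$ gives (b). Part (c) is the negative association of permutation distributions [18]. $\square$

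Let $H_k$ be the monic Hermite polynomials, so that $\|H_k\|_\varphi^2=k!$. Put $w_0=1/100$.

**Lemma 2.** Let $Z=\sum_js_j\sqrt{w_j}+\sqrt\nu G$ be a finite sum with independent uniform signs, an independent standard Gaussian $G$, and $0<\nu\le1$. Put $\delta=\nu+\sum_jw_j-1$ and $\kappa=\sum_jw_j^2$. For $0<\theta\le w_0$, call $j$ *light* if $w_j\le\theta$ and *heavy* otherwise. Suppose that
$$
\Big|\nu+\sum_{\rm light}w_j-1\Big|\le\frac1{40},\qquad\sum_{\rm heavy}\min\{w_j,w_0\}\le\frac1{40}, \tag{11}
$$
and that $J\triangleq\nu^{-1/4}e^{-\nu/(4\theta)}\le1$. Then the density of $Z$ relative to $\varphi$ is $\ell=1+\frac\delta2H_2+r$, where $r$ is orthogonal to $1$ and $H_2$, and
$$
\|r\|_\varphi\le Ce^{C\kappa}(\delta^2+\kappa+J).
$$

*Proof:* The law of $Z$ is a finite mixture of Gaussians of variance at most one, so $\ell\in L^2(\varphi)$. The orthogonality follows from $\mathbb EH_2(Z)=\delta$.

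The Bargmann map $H_k\mapsto\zeta^k$ [19] is an isometry for the norm $\|F\|_*^2=\pi^{-1}\int_{\mathbb C}|F(\zeta)|^2e^{-|\zeta|^2}d^2\zeta$. It sends $\ell$ to
$$
F(\zeta)=\mathbb Ee^{\zeta Z-\zeta^2/2}=e^{\delta\zeta^2/2}\prod_jf(\sqrt{w_j}\,\zeta),\qquad f(u)=e^{-u^2/2}\cosh u .
$$
Write $\zeta=\alpha+\mathrm i\beta$, and let $\mathcal Q$ be the square $|\alpha|,|\beta|\le\theta^{-1/2}$. For real $a,b$,
$$
|\cosh(a+\mathrm ib)|^2=\cosh^2a-\sin^2b\le
\begin{cases}e^{\min\{a^2,\,2|a|\}}&\text{always},\\ e^{a^2-b^2/4}&\text{if }|a|,|b|\le1.\end{cases} \tag{12}
$$
The second case uses $e^{-1}\sin^2b\ge b^2/4$. Also, $2\sqrt w|\alpha|\le w_0\alpha^2+w^2/w_0^2$ for $w>w_0$. Applying these bounds and (11) to
$$
|F|^2e^{-|\zeta|^2}=e^{(\nu-2)\alpha^2-\nu\beta^2}\prod_j|\cosh(\sqrt{w_j}\,\zeta)|^2
$$
bounds this expression by $e^{C\kappa-\alpha^2/2-\nu\beta^2}$ everywhere, and by $e^{C\kappa-\alpha^2/2-\beta^2/5}$ on $\mathcal Q$. Integration gives
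$$
\|F1_{\mathcal Q^c}\|_*\le Ce^{C\kappa}J,\qquad\|F\|_*\le Ce^{C\kappa}. \tag{13}
$$
If some $w_j>w_0$, then $\kappa>w_0^2$, and $\|r\|_\varphi\le\|F\|_*$ proves the lemma.

Otherwise $|\delta|\le1/20$. By (12), $|f(u)|\le e^{|u|^2/2}$ for all $u$. On $\mathcal Q$, the light factors satisfy the stronger bound $|f(\sqrt{w_j}\zeta)|\le e^{3w_j|\zeta|^2/8}$. Since $(f(u)-1)/u^4$ is entire, the maximum principle on the unit disk and the first bound give $|f(u)-1|\le3|u|^4e^{|u|^2/2}$ for all $u$. Telescoping the product yields, on $\mathcal Q$,
$$
|F-e^{\delta\zeta^2/2}|\le3\kappa|\zeta|^4\exp\left[\Big(\frac1{20}+w_0+\frac34\cdot\frac{41}{40}+\frac1{40}\Big)\frac{|\zeta|^2}2\right]\le3\kappa|\zeta|^4e^{0.45|\zeta|^2}.
$$
Thus $\|(F-e^{\delta\zeta^2/2})1_{\mathcal Q}\|_*\le C\kappa$. Moreover, $\|e^{\delta\zeta^2/2}1_{\mathcal Q^c}\|_*\le CJ$, and
$$
\|e^{\delta\zeta^2/2}-1-\delta\zeta^2/2\|_*^2=\sum_{k\ge2}\binom{2k}k4^{-k}\delta^{2k}\le\delta^4 .
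$$
Together with (13), these estimates bound $\|r\|_\varphi=\|F-1-\delta\zeta^2/2\|_*$ as claimed. $\square$

### B. Proof of Theorem 1

Note that $\varepsilon=m\sqrt\eta\,V$ and $\xi=m\max_jw_j^2$. Let $\Gamma$ denote a quantity of the form $Ce^{C\xi}$, which may change between occurrences. Since $d_{\rm H}\le1$, we may assume $\Gamma\varepsilon\le1$ for each of the finitely many $\Gamma$ below. In particular, $V\le mV\le\varepsilon$ is small. Set
$$
\theta=200V\le w_0,\qquad t=\max\{m^{-1/2},\max_jw_j\},
$$
so that $V\le t^2\le mt^2\le1+\xi$.

Since $1/\nu=1+\mathrm{PNR}$, condition (5) gives $\nu/V\ge C_0\log(1+1/\nu)$. For large $C_0$, this implies $(\nu/V)^2\nu^{-5/2}\le e^{\nu/(400V)}$, which is the inequality $J\le V$.

*Step 1: Truncation.* Call a block *good* if it satisfies (11), $|\delta|\le2t$, and $\kappa\le3t^2$.

The total heavy weight of a block has mean at most $V/\theta=1/200$. Apply Lemma 1(b) with $U=w_0$ and $W=V$, once to the light weights and once to the clipped heavy weights. As $2w_0+1/200=1/40$, condition (11) fails with probability at most $CV^2$.

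Next apply Lemma 1(b) to $w_j$ with $(U,W)=(t,V)$, and to $w_j^2$ with $(U,W)=(t^2,Vt^2)$. The other two conditions fail with probability at most $CV^2/t^4\le Cm^2V^2$. Hence the event $\mathcal G$ that all blocks are good satisfies
$$
\Pr[\mathcal G^c]\le C\varepsilon^2. \tag{14}
$$

Let $\ell_B$ be the relative density of one measurement of $B$, and define
$$
\mathcal L(\mathbf z)=\mathbb E\Big[1_{\mathcal G}\prod_{b,i}\ell_{B_b}(z_{b,i})\Big].
$$
With primes denoting an independent copy of the partition,
$$
\|\mathcal L\|_\varphi^2=\mathbb E\Big[1_{\mathcal G}1_{\mathcal G'}\prod_b\langle\ell_{B_b},\ell_{B_b'}\rangle^m\Big]. \tag{15}
$$

*Step 2: One pair of blocks.* For every block, let $u=u^\uparrow+u^\downarrow$, where
$$
u^\uparrow=\min\{\delta_+^2,4t^2\}+\min\{\kappa,3t^2\}+V,\qquad u^\downarrow=\min\{\delta_-^2,4t^2\},
$$
and $\delta_\pm$ are the positive and negative parts of $\delta$. These two functions are respectively nondecreasing and nonincreasing in the weights. Also $u\le8t^2$, and $\mathbb Eu\le3V$ by (1).

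For a good block, Lemma 2 gives $\|r\|_\varphi\le Ce^{Ct^2}u$. Two good blocks have $|\delta\delta'|\le4t^2$, so for some $R=Ce^{Ct^2}$,
$$
0\le\langle\ell_B,\ell_{B'}\rangle=1+\frac{\delta\delta'}2+\langle r,r'\rangle\le e^{\delta\delta'/2}(1+Ru^\uparrow u')(1+Ru^\downarrow u'). \tag{16}
$$
Since $1+64Rt^4\le e^{Ct^2}$, the mean value theorem gives
$$
(1+Ryy')^{4m}\le1+\Gamma myy'\qquad\text{for }0\le y,y'\le8t^2. \tag{17}
$$

*Step 3: Averaging over the partitions.* Fix a primed partition in $\mathcal G'$. Insert (16) into (15) and drop $1_{\mathcal G}$. Split the product into four parts: the exponential factors with $\delta_b'\ge0$, those with $\delta_b'<0$, the factors containing $u_b^\uparrow$, and those containing $u_b^\downarrow$.

Within each part, all factors are monotone in the same direction. Hölder's inequality with four equal exponents, followed by Lemma 1(c), bounds the expectation by the product of the $L^4$ norms of the individual factors. By Lemma 1(a) and (17), their fourth moments satisfy
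$$
\mathbb Ee^{2m\delta_b\delta_b'}\le\exp\big(2m^2\delta_b'^2Ve^{4mt^2}\big)\le e^{\Gamma m^2Vu_b'},
$$
$$
\mathbb E(1+Ru_b^{\uparrow}u_b')^{4m}\le e^{\Gamma mVu_b'},\qquad \mathbb E(1+Ru_b^{\downarrow}u_b')^{4m}\le e^{\Gamma mVu_b'}.
$$
Therefore $\|\mathcal L\|_\varphi^2\le\mathbb E\exp(a\sum_bu_b')$ with $a=\Gamma m^2V$.

Now $16at^2=16\Gamma(mV)(mt^2)\le1$ by our initial assumption. Apply Cauchy–Schwarz, Lemma 1(c), and the inequality $e^y\le1+2y$ on $[0,1]$. This gives
$$
\|\mathcal L\|_\varphi^2\le\big(\mathbb Ee^{2au^\uparrow}\,\mathbb Ee^{2au^\downarrow}\big)^{\eta/2}\le e^{6aV\eta}\le1+\Gamma\varepsilon^2 .
$$

Since $\int\mathcal L\,d\varphi=\Pr[\mathcal G]$, (14) yields $\|\mathcal L-1\|_\varphi^2\le\Gamma\varepsilon^2$. The true relative density $\widetilde{\mathcal L}$ of $\mathbf z$ dominates $\mathcal L$. Hence
$$
d_{\rm H}^2\le\|\widetilde{\mathcal L}^{1/2}-\mathcal L^{1/2}\|_\varphi^2+\|\mathcal L^{1/2}-1\|_\varphi^2\le\Pr[\mathcal G^c]+\|\mathcal L-1\|_\varphi^2\le\Gamma\varepsilon^2 .\qquad\square
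$$

### C. Proof of Theorem 2

Place the nonzero entries of $\mathbf x_2$ uniformly at random. Relative to the plaintext, each support $B$ is then marginally uniform, and we use nothing else about the supports. The test below does not depend on the placement, so some fixed placement does at least as well as the average. For S-OTS and LS-OTS, the supports are already marginally uniform.

Put $w=\lambda a/q$, $V=\lambda^2a/q$, and $V_1=\lambda^2/q$. Then $w,V\le1/C_0$, $w^2\le V$, and $V-V_1\ge V/3$. Under $\mathbf x_2$ we have $\kappa=V+w\delta$, and (1) gives $\mathbb E\delta^2\ge\frac34(V-V_1)$.

Let $U=|\delta|+\sqrt V$. Lemma 1(a) gives $\mathbb Ee^{\pm\delta/\sqrt V}\le C$, so $\mathbb EU^4\le CV^2$. Also $\kappa\le\min\{U,U^2\}$ and $w\kappa\le U^3$. All $O(\cdot)$ constants in this proof are absolute.

For $t\in\{1,2\}$ and a normalized measurement $z$, expanding $\log\cos$ gives
$$
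e^{t^2/2}\,\mathbb E[\cos tz\mid B]=\exp\left(-\frac{t^2\delta}2-\frac{t^4\kappa}{12}+O(w\kappa)\right).
$$
The exponent is at most $2$, so Taylor's theorem applies uniformly. The same formula holds for $\mathbf x_1$ with $\delta=0$ and $\kappa=V_1$. Let $f_t(z)$ be $e^{t^2/2}\cos tz$ minus its mean under $\mathbf x_1$. Under $\mathbf x_2$, expansion to successive orders gives
$$
\mathbb E[f_t\mid B]=O(U),\qquad \mathbb E[f_t\mid B]=-\frac{t^2\delta}2+O(U^2), \tag{18}
$$
$$
\mathbb E[f_t\mid B]=-\frac{t^2\delta}2+\frac{t^4}{24}(3\delta^2-2\kappa+2V_1)+O(U^3). \tag{19}
$$

We also need an elementary estimate. For real $y_k$ with $\sum y_k^2\le C$, put $Y=\sum|y_k|$ and $\Pi=\prod_k(1+\mathrm iy_k)$. The $l$-th derivative of $s\mapsto\prod_k(1+\mathrm isy_k)$ is bounded by $CY^l$ on $[0,1]$. Hence $|\Pi|\le C$, and
$$
\Big|\operatorname{Im}\Pi-\sum y_k\Big|+|1-\operatorname{Re}\Pi|\le CY^2,\qquad\Big|1-\operatorname{Re}\Pi-\sum_{k<l}y_ky_l\Big|\le CY^4. \tag{20}
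$$

*Step 1: One group.* Let $X=\min\{m_0V,1/C_2\}$, where $C_2$ is large and $C_0\ge C_2$. We construct a function $\psi$ of one group of measurements, with $|\psi|\le C$ and mean zero under $\mathbf x_1$. Its conditional mean $\mu=\mathbb E[\psi\mid B]$ under $\mathbf x_2$ will satisfy
$$
\mathbb E\mu\ge X/C,\qquad\mathbb E\mu^2\le CX^2. \tag{21}
$$

If $m_0=1$, then $X=V$, and we take $\psi=f_2-4f_1$. By (18), $|\mu|\le CU^2$. By (19),
$$
\mathbb E\mu\ge\tfrac18(V-V_1)-CV^{3/2}\ge V/48
$$
for large $C_0$. This proves (21).

If $m_0\ge2$, let $\alpha^2=X/(m_0^2V)\le1/m_0$, and take
$$
\psi=1-\operatorname{Re}\prod_{i=1}^{m_0}\big(1+\mathrm i\alpha f_1(z_i)\big).
$$
Conditional independence gives $\mu=1-\operatorname{Re}(1+\mathrm i\alpha\omega)^{m_0}$, where $\omega=\mathbb E[f_1\mid B]$. By (18), $\mathbb E\omega^4\le CV^2$ and
$$
(\mathbb E\omega^2)^{1/2}\ge\sqrt V/4-CV\ge\sqrt V/8 .
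$$
Then (20) yields $\mathbb E\mu\ge X/256-CX^2$ and $\mathbb E\mu^2\le CX^2$. This proves (21) for large $C_2$.

*Step 2: All groups.* Let $n=M/m_0$, and let $\psi_b$ be the value of $\psi$ on group $b$. For $0<\beta\le n^{-1/2}$, define
$$
\Omega=\operatorname{Im}\prod_{b=1}^n(1+\mathrm i\beta\psi_b).
$$
Then $|\Omega|\le C_3$. Under $\mathbf x_1$, the measurements are independent, so $\mathbb E\Omega=0$. Under $\mathbf x_2$, they are independent given the supports. By (20), (21), and Cauchy–Schwarz,
$$
\mathbb E\Omega\ge\beta n\,\mathbb E\mu-C\beta^2n^2\,\mathbb E\mu^2\ge\beta nX/C-C(\beta nX)^2 .
$$
Choose $\beta nX=\min\{\sqrt nX,1/C_4\}$ with $C_4$ large. Then $\mathbb E\Omega\ge\min\{1,V\sqrt{Mm_0}\}/C$. The test that answers $\mathbf x_2$ with probability $(1+\Omega/C_3)/2$ proves the theorem. $\square$

### D. Proof of Theorem 3

(a) Let $T=\eta^{-1}\sum_bT_b$, where
$$
T_b=\binom m2^{-1}\sum_{i<l}(z_{b,i}^2-1)(z_{b,l}^2-1).
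$$
Given the partition, the $T_b$ are independent with means $\delta_b^2$, so $\mathbb ET=D$. Since $\operatorname{Var}(z_{b,i}^2\mid B_b)\le2(1+\delta_b)^2$,
$$
\operatorname{Var}(T_b\mid B_b)\le\frac{8\delta_b^2(1+\delta_b)^2}m+\frac{8(1+\delta_b)^4}{m(m-1)} .
$$
Writing $\delta^2=\delta_+^2+\delta_-^2$ and using Lemma 1(c) gives $\operatorname{Var}(\sum_b\delta_b^2)\le2\eta\,\mathbb E\delta^4$. Under $\mathbf x_h$, it follows that
$$
\operatorname{Var}T\le\frac2\eta\,\mathbb E\left(\delta^2+\frac{2(1+\delta)^2}{m-1}\right)^2\le\Sigma_h^2,
$$
where the last step is Minkowski's inequality. Threshold $T$ at $(D_1\Sigma_2+D_2\Sigma_1)/(\Sigma_1+\Sigma_2)$. Cantelli's inequality under each hypothesis gives (8).

For bounded $A_h$, Lemma 1(a) gives $d_h^2=O(1/q)$. As $m\le q$, we get $\Sigma_h=O(1/(m\sqrt\eta))$, and the last assertion follows from (1).

(b) Let $\mathbf x_1$ be flat, and put $d=\sqrt{(c_{\max}-1)(N-1)}$. Choose $\mathbf x_2$ so that $Nx_j^2/\|\mathbf x\|^2$ equals $1+d$ for $j=1$ and $1-d/(N-1)$ otherwise. Then $c_2=c_{\max}$. The block containing the first coordinate has
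$$
\delta=\delta_*\triangleq\frac{\lambda d(N-q)}{q(N-1)},\qquad m\delta_*^2\ge\Xi/4 .
$$
Answer $\mathbf x_2$ if $m^{-1}\sum_iz_{b,i}^2>1+\delta_*/2$ for some $b$.

Given the partition, each measurement is sub-Gaussian with variance proxy equal to its variance. Bernstein's inequality therefore bounds by $2e^{-m\min\{\delta_*^2,1\}/C}$ the probability that a given block of $\mathbf x_1$ exceeds the threshold. The same bound holds for the probability that the distinguished block of $\mathbf x_2$ does not. A union bound finishes the proof. $\square$

### E. Proof of Theorem 4

Constants in this proof may depend on the assumed bounds. Since $M^2/(Nq)=m^2\eta/q^2$, we have $m/q=O(\eta^{-1/2})$ and $M/q^2=O(1/m)$.

*Step 1: Gaussian blocks.* Condition on the partition and rescale each measurement to unit variance. Its weights are $O(1/q)$, and its noise variance is bounded below. Lemma 2, with $\delta=0$ and $\theta=C/q$, bounds its $\chi^2$ divergence from $\varphi$ by $O(q^{-2})$. By Pinsker's inequality, replacing all measurements with Gaussians of the same conditional variances costs $O(\sqrt M/q)=o(1)$ in TV distance.

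Next replace $\delta_b$ with its clipped value $\hat\delta_b\in[-m^{-1/2},m^{-1/2}]$. By Hoeffding's inequality [17], each block is affected with probability at most $2e^{-2q/(mA^2)}\le2e^{-\sqrt\eta/C}$. This also costs $o(1)$.

Divide both ciphertexts by $\sqrt{v_2}$. Under $\mathbf x_h$, block $b$ is now conditionally $\mathcal N(\mathbf 0,(1+e_b)\mathbf I_m)$, where
$$
e_b=\gamma_h(1+\hat\delta_b)-1,\qquad\gamma_1=\gamma_e,\quad\gamma_2=1 .
$$
We have $me_b^2=O(1)$, and $\mathbb E|\sqrt m\,e_b|^k=O(\eta^{-k/4})$ for each fixed $k$. By (1) and the clipping estimate,
$$
\mathbb Ee_b=\gamma_h-1+o(M^{-1/2}),\qquad\mathbb Ee_b^2=\frac{\lambda_h^2(c_h-1)}q+o\Big(\frac1{m\sqrt\eta}\Big).
$$

*Step 2: One block.* For $|u|<1$, let $\Lambda_u$ be the density of $\mathcal N(\mathbf 0,(1+u)\mathbf I_m)$ relative to $\varphi$. Its Hermite component of degree $2k$ is $u^k$ times a fixed polynomial, and $\langle\Lambda_u,\Lambda_{u'}\rangle=(1-uu')^{-m/2}$. Thus, for bounded $mu^2$,
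$$
\Lambda_u=1+\sqrt{\frac m2}\,uQ_1+\sqrt{\frac{m(m+2)}8}\,u^2Q_2+O(|\sqrt m\,u|^3) \tag{22}
$$
in $L^2(\varphi)$. Here $Q_1,Q_2$ are centered orthonormal polynomials of degrees $2$ and $4$. Averaging gives
$$
\bar{\mathcal L}\triangleq\mathbb E\Lambda_{e_b}=1+\eta^{-1/2}(\alpha_hQ_1+\beta_hQ_2)+o(\eta^{-1/2}), \tag{23}
$$
where
$$
\alpha_h=\sqrt{M/2}\,(\gamma_h-1),\qquad\beta_h=\frac{\lambda_h^2(c_h-1)M}{\sqrt{8Nq}} .
$$

*Step 3: Independence of the blocks.* Let $\mathcal F_b$ be generated by $B_1,\dots,B_{b-1}$. Put $\mathcal L_b=\mathbb E[\Lambda_{e_b}\mid\mathcal F_b]$ and $n_b=\eta-b+1$. By exchangeability,
$$
\mathbb E[f(e_b)\mid\mathcal F_b]=\mathbb E\Big[n_b^{-1}\sum_{l\ge b}f(e_l)\,\Big|\,\mathcal F_b\Big].
$$
For monotone $f$, Lemma 1(c) bounds the variance of this quantity by $\operatorname{Var}f(e_b)/n_b$. Apply this to $f(u)=u$, $u_+^2$, and $u_-^2$ in (22) to obtain
$$
\mathbb E\|\mathcal L_b-\bar{\mathcal L}\|_\varphi^2=O(\eta^{-1/2}/n_b+\eta^{-3/2}).
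$$

Let $\vartheta=\eta^{-1/4}$ and $\mathcal L^*=(1-\vartheta)\bar{\mathcal L}+\vartheta$. This density is at least $\vartheta$ and still satisfies (23). Use the chain rule and convexity of relative entropy, and bound relative entropy by $\chi^2$. The relative entropy of the joint law with respect to $(\mathcal L^*\varphi)^{\otimes\eta}$ is then at most
$$
\vartheta^{-1}\sum_b\mathbb E\|\mathcal L_b-\mathcal L^*\|_\varphi^2=O(\eta^{-1/4}\log\eta)=o(1).
$$
We may therefore replace the joint law with this product.

*Step 4: The limit.* Pass to a subsequence on which $\alpha_h$ and $\beta_h$ converge. Gaussian hypercontractivity bounds the fourth moments of $Q_1,Q_2$ uniformly in $m$. Under $\varphi$, the sums $Z_k=\eta^{-1/2}\sum_bQ_k(\mathbf z_b)$, $k=1,2$, thus converge jointly to independent standard Gaussians.

Put $X_b=\mathcal L^*(\mathbf z_b)-1$. The remainder in (23) is centered, so in probability
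$$
\sum_bX_b-\alpha_hZ_1-\beta_hZ_2\to0,\qquad\sum_bX_b^2-\alpha_h^2-\beta_h^2\to0,\qquad\max_b|X_b|\to0 .
$$
Consequently, jointly for $h=1,2$,
$$
\prod_b\mathcal L^*(\mathbf z_b)=\exp\Big(\alpha_hZ_1+\beta_hZ_2-\tfrac12(\alpha_h^2+\beta_h^2)+o_P(1)\Big).
$$
These products have second moments $(1+O(1/\eta))^\eta=O(1)$, so they are uniformly integrable. The TV and Hellinger distances therefore differ by $o(1)$ from those between the two laws $\mathcal N((\alpha_h,\beta_h),\mathbf I_2)$.

Since $\gamma_e\to1$, we have $\lambda_1-\lambda_2\to0$, and the squared distance between the two means is $\Delta^2+o(1)$. This gives
$$
d_{\rm TV}=\operatorname{erf}(\Delta/\sqrt8)+o(1),\qquad d_{\rm H}^2=1-e^{-\Delta^2/8}+o(1).
$$
Every subsequence has a further subsequence of this kind, so both statements hold along the full sequence. Finally, $(4\gamma_e/(1+\gamma_e)^2)^{M/4}=e^{-M\log^2\gamma_e/16}+o(1)$, which yields (9). $\square$
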